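# Exact convergence conditions for an accelerated modulus-based splitting algorithm with large parameters for weakly nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accelerated modulus-based matrix splitting algorithm for the complementarity problem defined by $Az+\Psi(z)$, where $\Psi$ is Lipschitz continuous and $A=M_1-N_1=M_2-N_2$. For parameter matrices $\Omega=tD$ with $t$ large, we characterize global linear convergence that is uniform in $t$ and in the constant term of $\Psi$. It holds exactly when two projection iterations converge uniformly: one for the problem itself, and one for $M_1+N_2$ on symmetric boxes. We deduce that some positive diagonal $D$ has this property for all $\Psi$ with Lipschitz constant $L$ if and only if $M_1+N_2$ is a $P$-matrix and $L$ is less than the distance from $A$ to the non-$P$-matrices. An explicit $\Omega$ is given, with entries exponential in the dimension. For symmetric positive definite $M_1$, we also determine exactly which bounds on the splittings and on $L>0$ admit a scalar parameter that works in the worst case.

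**MSC:** 90C33; 65F10; 65K15

**Keywords:** weakly nonlinear complementarity problems; modulus-based matrix splitting; $P$-matrix; necessary and sufficient conditions

## 1 Introduction

Given $A\in R^{n\times n}$ and a Lipschitz continuous map $\Psi:R^n\to R^n$, the weakly nonlinear complementarity problem (WNCP) asks for a vector $z$ with
$$z\ge0,\qquad F(z):=Az+\Psi(z)\ge0,\qquad z^TF(z)=0.\tag{1}$$

Modulus methods for the linear case go back to van Bokhoven [1]. Bai [2] combined them with a matrix splitting, and Zheng and Yin [3] introduced an accelerated version with two splittings $A=M_1-N_1=M_2-N_2$. Luo, Wang and Liu [4] applied that version to (1). Their Theorem 6 gives convergence when $A$ and $M_1$ are $P$-matrices and the positive diagonal parameter $\Omega$ satisfies
$$\rho(\Omega):=2\|Q^{-1}N_2\|_*+2\|Q^{-1}N_1\|_*+2L\|Q^{-1}\|_*+\|Q^{-1}(\Omega-M_1)\|_*<1.\tag{2}$$
Here $Q=M_1+\Omega$, and $L$ is the Lipschitz constant of $\Psi$ in the norm $\|\cdot\|_*$. Their Theorem 7 specializes (2) to symmetric $M_1$ and scalar $\Omega$.

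Later analyses of the nonlinear accelerated method treat positive definite matrices and $H_+$-matrices [5, 6]. Recent $P$-matrix theorems for the linear problem still assume a contraction condition; see [7, Theorem 4.1], and [8] for a survey. Algorithms of a different type converge for every linear problem with a $P$-matrix [9].

In this paper we determine when the algorithm of [4], unmodified, converges uniformly for large parameters. The difficulty is that a large $\Omega$ does not make the steps small. The iteration approaches $x\mapsto|x|$, and the components belonging to active constraints oscillate almost without damping. We show that the amplitude of this oscillation follows a projection iteration of its own, with matrix
$$S=M_1+N_2.$$
This gives a necessary and sufficient condition along every ray $\Omega=tD$ (Theorem 9). When $\Omega$ may be chosen, (2) can then be replaced by weaker conditions on $A$, $S$ and $L$, which are necessary for uniform convergence (Theorems 10 and 11, Proposition 12). Theorem 13 gives the exact range of data for which a scalar parameter exists in the setting of [4, Theorem 7].

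Two of our tools are classical. Stabilization by widely separated diagonal weights is due to Fisher and Fuller [10], and McFadden [11] used it for nonlinear price adjustment. The proof of Lemma 7 uses the usual change of variables from averaging theory and the usual comparison argument for reflected paths.

Section 2 treats projection iterations. Section 3 relates the algorithm to them, and Section 4 contains the convergence theorems. Section 5 compares the results with earlier criteria.

## 2 Preliminaries

Unless marked otherwise, $\|\cdot\|$ is the maximum norm or the induced matrix norm. We write $x_\pm=(|x|\pm x)/2$. A *box* $K=K_1\times\dots\times K_n$ is a product of nonempty closed intervals, and $\Pi_i$ is the projection onto $K_i$.

For $G:K\to R^n$, a point $p\in K$ *solves coordinate $i$* if $(s-p_i)G_i(p)\ge0$ for all $s\in K_i$. Equivalently, $p_i=\Pi_i(p_i-\varepsilon G_i(p))$ for any $\varepsilon>0$. A *solution* of $(K,G)$ solves every coordinate. Thus (1) is the problem $(R^n_+,F)$.

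**Definition 1** A matrix $B$ is a *$P$-matrix* if every $d\ne0$ has an index $i$ with $d_i(Bd)_i>0$. Equivalently, all principal minors of $B$ are positive [12].

**Definition 2** A map $G:K\to R^n$ has *$P$-modulus* $\mu>0$ if, for all $p\ne p'$ in $K$, there is an index $i$ with $p_i\neq p_i'$ and
$$\operatorname{sgn}(p_i-p_i')\,\big(G_i(p)-G_i(p')\big)\ge\mu\|p-p'\|.$$

A *projection iteration* with steps $\varepsilon_i>0$ and error level $\eta$ is a sequence in $K$ such that
$$p_i^{k+1}=\Pi_i(p_i^k-\varepsilon_ig_i^k),\qquad \|g^k-G(p^k)\|\le\eta .$$
It is *exact* if $\eta=0$. Put $\bar\varepsilon=\max_i\varepsilon_i$ and $\underline\varepsilon=\min_i\varepsilon_i$. If $G$ is 1-Lipschitz, then by induction two such sequences with levels $\eta,\hat\eta$ satisfy
$$\|p^k-\hat p^k\|\le(1+\bar\varepsilon)^k\big(\|p^0-\hat p^0\|+\eta+\hat\eta\big).\tag{3}$$

**Definition 3** Let $D=\operatorname{diag}(d_i)$ be positive diagonal. A family of problems $(K,G)$ is *$D$-convergent* if there are constants $C\ge1$ and $c,t_0>0$ with the following property. Every member has a solution $p^*$, and for $t\ge t_0$ every exact projection iteration with steps $\varepsilon_i=2/(td_i)$ satisfies
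$$\|p^k-p^*\|\le Ce^{-ck/t}\|p^0-p^*\|.$$

The solution is then unique, because every solution is a fixed point.

**Lemma 4** *Let $G$ be 1-Lipschitz on $K$ with $P$-modulus $\mu\le1$. For $0\le i\le n$ and $p\in K$, exactly one point $\varphi^i(p)\in K$ solves coordinates $1,\dots,i$ and agrees with $p$ in the others. Moreover:*

(i) *If $a,a'$ solve coordinates $1,\dots,i$, then $\|a-a'\|\le\mu^{-1}\max_{j>i}|a_j-a_j'|$, an empty maximum being zero.*

(ii) *If $a,a'$ solve coordinates $1,\dots,i-1$ and agree beyond $i$, then $\operatorname{sgn}(a_i-a_i')(G_i(a)-G_i(a'))\ge\mu\|a-a'\|$.*

*Proof* If $a$ and $a'$ both solve coordinate $j$, then $(a_j-a_j')(G_j(a)-G_j(a'))\le0$. In (ii), the index supplied by Definition 2 must therefore be $i$.

For (i), let $\hat a$ agree with $a$ in the first $i$ coordinates and with $a'$ in the others. If $\hat a\ne a'$, then for some $j\le i$,
$$\mu\|\hat a-a'\|\le\operatorname{sgn}(a_j-a_j')\big(G_j(\hat a)-G_j(a')\big)\le|G_j(\hat a)-G_j(a)|\le\|\hat a-a\|.$$
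This proves (i) and uniqueness.

Existence follows by induction from $\varphi^0(p)=p$. By (i) and (ii), $G_i(\varphi^{i-1}(p))$ is a continuous function of $p_i\in K_i$ that increases at rate at least $\mu$. Hence $\varphi^{i-1}(p)$ solves coordinate $i$ for some value of $p_i$. ∎

**Lemma 5** *Under the assumptions of Lemma 4, let $p^*$ be the solution of $(K,G)$. Suppose that $\varepsilon_1\le\mu$ and $\varepsilon_{i+1}\le\mu^3\varepsilon_i/36$ for $i<n$. Then every projection iteration with error level $\eta$ satisfies*
$$\|p^k-p^*\|\le\Big(\frac3\mu\Big)^{n+1}\Big(1-\frac{\mu\varepsilon_n}4\Big)^k\|p^0-p^*\|+\frac{12\,\varepsilon_1}{\mu^2\varepsilon_n}\,\eta .$$

*Proof* Put $r_i(p)=|p_i-\varphi^i_i(p)|$, $\beta=3/\mu$ and $V(p)=\sum_i\beta^ir_i(p)$. Lemma 4(i) gives $\|\varphi^{i-1}(p)-\varphi^i(p)\|\le r_i/\mu$ and $r_i\le(2/\mu)\|p-p^*\|$. Hence
$$\|p-\varphi^i(p)\|\le\frac1\mu\sum_{j\le i}r_j,\qquad 3\|p-p^*\|\le V(p)\le\beta^{n+1}\|p-p^*\|.\tag{4}$$

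Consider one step from $p$ to $p^+$. Fix $i$ and write $a=\varphi^{i-1}(p)$, $a'=\varphi^i(p)$ and $\tilde p_i=\Pi_i(p_i-\varepsilon_iG_i(a))$. By Lemma 4,
$$G_i(a)-G_i(a')=\vartheta(p_i-a_i')\quad\text{for some }\vartheta\in[\mu,1/\mu].$$
Also $a_i'=\Pi_i(a_i'-\varepsilon_iG_i(a'))$ and $\varepsilon_i\vartheta\le1$. Since $\Pi_i$ is monotone and nonexpansive, $\tilde p_i$ lies between $p_i$ and $a_i'$, and $m_i:=|\tilde p_i-p_i|\ge\mu\varepsilon_ir_i$. By (4),
$$|p_i^+-\tilde p_i|\le\nu_i:=\varepsilon_i\Big(\eta+\frac1\mu\sum_{j<i}r_j\Big).$$
Bounding the change of $\varphi^i$ by Lemma 4(i), we obtain
$$r_i(p^+)\le r_i-m_i+\nu_i+\frac1\mu\sum_{j>i}(m_j+\nu_j).$$
As $\mu^{-1}\sum_{i<j}\beta^i\le\beta^j/2$, it follows that
$$V(p^+)\le V(p)-\frac12\sum_i\beta^im_i+\frac32\sum_i\beta^i\nu_i .$$
The assumption on the steps gives $\sum_{i>j}\beta^i\varepsilon_i\le\mu^2\beta^j\varepsilon_j/6$. Therefore
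$$V(p^+)\le V(p)-\frac\mu4\sum_i\beta^i\varepsilon_ir_i+\frac{9\varepsilon_1\eta}\mu\le\Big(1-\frac{\mu\varepsilon_n}4\Big)V(p)+\frac{9\varepsilon_1\eta}\mu .$$
Iterating this and using (4) proves the lemma. ∎

## 3 Algorithm

**Algorithm 6** ([4, Algorithm 5]) Choose splittings $A=M_1-N_1=M_2-N_2$, a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_i)$, a number $\gamma>0$ and $x^0\in R^n$. For $k=0,1,\dots$, set $z^k=(|x^k|+x^k)/\gamma$ and find $x^{k+1}$ from
$$(M_1+\Omega)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-\gamma\Psi(z^k).\tag{5}$$

Each solution $z^*$ of (1) gives the fixed point $x^*=\frac\gamma2(z^*-\Omega^{-1}F(z^*))$, and $\|z^k-z^*\|\le\frac2\gamma\|x^k-x^*\|$.

Let $\Lambda>0$ be a Lipschitz constant of $F$ with $\Lambda\ge\|M_1\|+\|N_2\|$. We may divide the matrices and $\Psi$ by $\Lambda$, and replace $x$ by $2x/\gamma$. So **in this section we assume $\Lambda=1$ and $\gamma=2$**. Put
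$$\varepsilon_i=2/\omega_i,\qquad w^k=x^k_-,\qquad h(x)=M_1x-N_2|x|=Sx-2N_2x_+ .$$
Then $z^k=x^k_+$, the map $h$ is 1-Lipschitz, and (5) becomes
$$\Omega(x^{k+1}-|x^k|)+2F(z^k)+h(x^{k+1})-h(x^k)=0.\tag{6}$$

Suppose that $\bar\varepsilon\le1$. By the contraction principle, (6) determines $x^{k+1}$ uniquely. Given a solution $z^*$, put
$$w^*=\Omega^{-1}F(z^*),\quad e^k=x^k-x^*,\quad f^k=F(z^k)-F(z^*),\quad H^k=\tfrac12\big(h(x^k)-h(x^*)\big).$$
Then
$$x_i^{k+1}=|x_i^k|-2w_i^*-\varepsilon_i\big(f_i^k+H_i^{k+1}-H_i^k\big).\tag{7}$$
Subtracting $x^*=|x^*|-2w^*$ gives $(1-\bar\varepsilon/2)\|e^{k+1}\|\le(1+3\bar\varepsilon/2)\|e^k\|$, so $\|e^{k+1}\|\le(1+4\bar\varepsilon)\|e^k\|$.

To prove convergence it suffices to find $T\geq1$ such that
$$\|e^T\|\le\tfrac12\max_{0\le k\le T}\|e^k\|\quad\text{for every }x^0.\tag{8}$$
Indeed, (8) implies $\|e^{k+T}\|\le\frac12\max_{k\le j<k+T}\|e^j\|$ for all $k$, and induction gives
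$$\|e^k\|\le2^{-\lfloor k/T\rfloor}\max_{j<T}\|e^j\|\le2^{-\lfloor k/T\rfloor}(1+4\bar\varepsilon)^T\|e^0\|.\tag{9}$$

The next lemma is the main step. Let $R>0$ satisfy $\|e^k\|\le R$ for $0\le k\le T$, and put
$$b_i=2\varepsilon_iR,\qquad\delta=\bar\varepsilon R,\qquad I=\{i:w_i^*\le b_i\},\qquad J=\{j:w_j^*>b_j\}.$$
Note that $z_J^*=0$. Keeping the original order of the coordinates, define
$$K=R^I_+\times\prod_{j\in J}[-w_j^*,w_j^*],\qquad G(p)=\big(F_I(p_I,0),\ S_{JJ}p_J\big),\qquad u^k=\big(x_I^k,\ (-1)^ke_J^k\big).$$
The map $G$ is 1-Lipschitz, and $p^*=(z_I^*,0)$ solves $(K,G)$. Call an index $s\le T$ *settled* if
$$x_i^s\ge-2w_i^*-b_i\ \text{ for all }i,\qquad x_j^s\le2b_j\ \text{ for all }j\in J.$$

**Lemma 7** *In this setting the following statements hold.*

(i) *The index $k_0=1+\lceil1/(2\underline\varepsilon)\rceil$ is settled, provided $k_0\le T$.*

(ii) *If $s$ is settled, there is a projection iteration $p^s,\dots,p^T$ for $(K,G)$ with error level $32\delta$ that starts at the projection of $u^s$ onto $K$ and satisfies*
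$$\|p^s-p^*\|\le R,\qquad \big|\,\|p^k-p^*\|-\|e^k\|\,\big|\le14\delta\quad(s\le k\le T).$$

*Proof* The last term of (7) has absolute value at most $b_i$. So the first condition for being settled holds at every $k\ge1$.

Suppose that this condition holds at $k$, and let $j\in J$. If $x_j^k\le0$, then (7) gives $x_j^{k+1}\le2b_j$. If $x_j^k>0$, it gives $x_j^{k+1}\le x_j^k-b_j$. Thus
$$x_j^{k+1}\le\max\{x_j^k-b_j,\ 2b_j\}.$$
Since $x_j^1\le R$, this proves (i). It also shows that every index after a settled one is settled.

We turn to (ii). Let $k\ge s$ and $\sigma_k=(-1)^k$. By (7),
$$u_i^{k+1}-u_i^k=\begin{cases}2(w_i^k-w_i^*)-\varepsilon_i(f^k+H^{k+1}-H^k)_i,&i\in I,\\[2pt]-2\sigma_kz_i^k+\sigma_k\varepsilon_i(f^k+H^{k+1}-H^k)_i,&i\in J.\end{cases}\tag{10}$$
For $i\in I$ we have $|w_i^k-w_i^*|\le2b_i$ and $x_i^k\ge-3b_i$. For $j\in J$ we have $z_j^k\le2b_j$ and $|e_j^k|\le w_j^*+2b_j$. Hence
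$$\|u^{k+1}-u^k\|\le10\delta,\quad\|z^{k+1}-z^k\|\le10\delta,\quad\|z_J^k\|\le4\delta,\quad\operatorname{dist}(u^k,K)\le6\delta.\tag{11}$$

We remove the rapidly varying terms from (10) by setting
$$y_i^k=u_i^k+\varepsilon_iH_i^k\ \ (i\in I),\qquad y_j^k=u_j^k+\tfrac12\sigma_k\varepsilon_jf_j^k\ \ (j\in J).$$
Then $\|y^k-u^k\|\le\delta/2$. Since $2w_i^*=\varepsilon_iF_i(z^*)$, equation (10) becomes
$$y_i^{k+1}=y_i^k-\varepsilon_ig_i^k+\pi_i^k,$$
where $\pi_I^k=2w_I^k$, $\pi_J^k=-2\sigma_kz_J^k$, $g_I^k=F_I(z^k)$ and
$$g_J^k=-\sigma_k\Big[\tfrac12S(x^{k+1}-x^k)-N_2(z^{k+1}-z^k)+\tfrac12(f^k-f^{k+1})\Big]_J .$$
The vector $-\frac12\sigma_k(x^{k+1}-x^k)$ has $J$-part $\frac12(u_J^{k+1}+u_J^k)$. By (11), it lies within $5\delta$ of $(0,u_J^k)$. Consequently
$$\|g_J^k-S_{JJ}u_J^k\|\le5\delta+10\delta+5\delta=20\delta.\tag{12}$$
Moreover, $\pi_i^k>0$ only if $u_i^k$ lies below $K_i$, and $\pi_i^k<0$ only if it lies above $K_i$. For $i\in I$ this is clear. For $i\in J$ it holds because $z_i^k>0$ implies $e_i^k>w_i^*$.

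Starting from the projection of $u^s$, define $p_i^{k+1}=\Pi_i(p_i^k-\varepsilon_ig_i^k)$. We claim that $\|y^k-p^k\|\le11\delta$. For $k=s$ this follows from (11). For the upper bound on $y_i^{k+1}-p_i^{k+1}$ there are three cases.

- If $\pi_i^k>0$, then $y_i^{k+1}\le u_i^k+11\delta\le p_i^{k+1}+11\delta$.
- If $p_i^{k+1}$ is the upper end of $K_i$, then $y_i^{k+1}\le p_i^{k+1}+7\delta$ by (11).
- Otherwise $\pi_i^k\le0$ and $p_i^{k+1}\ge p_i^k-\varepsilon_ig_i^k$, so $y_i^{k+1}-p_i^{k+1}\le y_i^k-p_i^k$.

The lower bound is symmetric. This proves the claim, and so $\|u^k-p^k\|\le12\delta$.

Since $p_I^k\ge0$, we also have $\|z^k-(p_I^k,0)\|\le12\delta$. Together with (12), this gives $\|g^k-G(p^k)\|\le32\delta$. Next, $\|u^k-p^*\|$ and $\|e^k\|$ differ by at most $\|w_I^*\|\le2\delta$, which gives the bound $14\delta$. Finally, $p_I^s=z_I^s$ and $|p_J^s|\le|e_J^s|$, so $\|p^s-p^*\|\le R$. ∎

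The following lemma produces counterexamples. It holds for every $\Omega$.

**Lemma 8** *Suppose that $(\Omega+N_1-N_2)\xi=S\zeta$, where $\xi\ne0$ and $\xi_i\zeta_i\le0$ for all $i$. Then, for some constant $\Psi$, there is a sequence satisfying (5) for which $z^k$ alternates between two distinct vectors.*

*Proof* Put $x=\xi_--\zeta_-$ and $x'=\xi_+-\zeta_+$. The sign condition gives $x_+=\xi_-$ and $x'_+=\xi_+$. Define
$$\Phi(x,x')=\Omega(x'-|x|)+2Ax_++h(x')-h(x).$$
Then $\Phi(x,x')-\Phi(x',x)=2(\Omega+N_1-N_2)\xi-2S\zeta=0$. With $\Psi\equiv-\frac12\Phi(x,x')$, the sequence $x,x',x,x',\dots$ satisfies (6). ∎

## 4 Convergence theorems

We say that Algorithm 6 *converges uniformly along $D$* if there are $C\ge1$ and $c,t_0>0$ with the following property. For every $q\in R^n$, problem (1) with $\Psi+q$ in place of $\Psi$ has a solution. For that problem and $\Omega=tD$ with $t\ge t_0$, the iterates are uniquely defined and
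$$\|x^k-x^*\|\le Ce^{-ck/t}\|x^0-x^*\|\qquad\text{for all }x^0\text{ and }k.$$
The solution is then unique.

**Theorem 9** *Let $A$ and its two splittings be arbitrary, let $\Psi$ be Lipschitz continuous, and let $D$ be positive diagonal. Algorithm 6 converges uniformly along $D$ if and only if both families*
$$\mathcal F_1=\{(R^n_+,F+q):q\in R^n\},\qquad\mathcal F_2=\{([-r,r],\ p\mapsto Sp):r\in R^n_+\}$$
*are $D$-convergent. The constants for the algorithm depend only on $\Lambda$, $D$ and the constants for the two families.*

*Proof* We normalize as in Section 3 and absorb $q$ into $F$. Constants in $O(\cdot)$ do not depend on $t$, $q$, $r$ or the starting point. We have $\bar\varepsilon=O(1/t)$ and $1/\underline\varepsilon=O(t)$. Hence $(1+\bar\varepsilon)^k=O(1)$ whenever $k=O(t)$.

*Sufficiency.* Let $C,c$ serve for both families. Put $T=k_0+\lceil(t/c)\ln(4C)\rceil$ and $R=\max_{k\le T}\|e^k\|$; we may assume $R>0$. Take the sequence $p^k$ of Lemma 7 with $s=k_0$. Let $\hat p^k$ be the exact projection iteration for $(K,G)$ with $\hat p^{k_0}=p^{k_0}$.

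The $J$-part of $\hat p^k$, extended by zeros, is an exact iteration for the member of $\mathcal F_2$ with $r=(0,w_J^*)$. Up to time $T$, the $I$-part extended by zeros is an exact iteration for a member of $\mathcal F_1$. To see this, add to $F_J$ a positive constant large enough to keep these coordinates at zero. This leaves $z^*$ a solution.

It follows that $\|\hat p^T-p^*\|\le R/4$. By (3) and Lemma 7,
$$\|e^T\|\le R/4+O(\delta)=R/4+O(R/t).$$
So (8) holds for large $t$ with $T=O(t)$, and (9) is the required estimate.

*Necessity.* Let $C,c$ be the constants for the algorithm. Consider an exact projection iteration $\hat p^k$ with initial error $a>0$. By (3), it suffices to show that, for large $t$, its error is at most $a/2$ after a fixed number $O(t)$ of steps.

For $\mathcal F_2$, choose the constant term so that $F(0)=\Omega r$. Then $z^*=0$, $w^*=r$ and $x^*=-r$. Run the algorithm from $x^0=\hat p^0-r$, and put $R=Ca$ and $T=\lceil(t/c)\ln(4C)\rceil$. The index $0$ is settled, and Lemma 7 gives a sequence $p^k$ with $p_J^0=\hat p_J^0$.

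Since $\|\hat p_I^k\|\le\|r_I\|\le2\delta$, the sequence $\hat p_J^k$ is a projection iteration for $S_{JJ}$ with error level $2\delta$. By (3) and Lemma 7,
$$\|\hat p^T\|\le\|e^T\|+O(\delta)\le a/4+O(a/t).$$

For $\mathcal F_1$, put $k_1=\lceil1/\underline\varepsilon\rceil$ and choose a constant $B_1\ge(1+\bar\varepsilon)^{k_1}$. Put $T=\lceil(t/c)\ln(8CB_1)\rceil$ and choose a constant $B\ge\max\{B_1,(1+\bar\varepsilon)^{k_1+T}\}$. Define $I,J,\delta$ from $R=2CBa$.

For $k\le k_1+T$ we have $\|\hat p^k-z^*\|\le R$. If $j\in J$, then $F_j(z^*)>4R$, so $F_j(\hat p^k)\ge a$. As $\hat p_j^0\le a$, this gives $\hat p_J^k=0$ for $k_1\le k\le k_1+T$.

Run the algorithm from $x^0=(\hat p_I^{k_1},x_J^*)$. For large $t$ we have $\|e^0\|\le B_1a+2\delta\le2B_1a$. Hence $\|e^k\|\le R$ for all $k$, and $\|e^T\|\le a/4$. The index $0$ is settled. The sequence $p_I^k$ of Lemma 7 and the sequence $\hat p_I^{k_1+k}$ are projection iterations for $F_I(\cdot,0)$ with the same starting point. Therefore
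$$\|\hat p^{k_1+T}-z^*\|\le\|e^T\|+O(\delta)\le a/4+O(a/t).\qquad∎$$

We next give explicit parameters.

**Theorem 10** *Suppose that $F$ on $R^n_+$ and $p\mapsto Sp$ on $R^n$ both have $P$-modulus $\mu$. Let $\Lambda\ge\|M_1\|+\|N_2\|$ be a Lipschitz constant of $F$, and put $\kappa=\Lambda/\mu$. Assume that*
$$\omega_{i+1}\ge36\kappa^3\omega_i\quad(i<n),\qquad\omega_1^2\ge3200\,\kappa^2\Lambda\,\omega_n.\tag{13}$$
*For example, one may take $\omega_i=3200\kappa^2\Lambda(36\kappa^3)^{n+i-2}$. Then (1) has a unique solution, Algorithm 6 is well defined, and for every $x^0$,*
$$\|x^k-x^*\|\le2^{-\lfloor k/T\rfloor}\max_{j<T}\|x^j-x^*\|,\qquad T=1+\Big\lceil\frac{\omega_n}{4\Lambda}\Big\rceil+\Big\lceil\frac{2\kappa\omega_n}\Lambda\ln\big(4(3\kappa)^{n+1}\big)\Big\rceil .$$

*Proof* Normalize so that $\Lambda=1$ and $\mu=1/\kappa\le1$. Lemma 4 gives existence and uniqueness. By (13), $\omega_1\ge3200\kappa^2$, so the steps $\varepsilon_i=2/\omega_i$ satisfy the assumptions of Lemma 5.

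Apply Lemma 7 with $R=\max_{k\le T}\|e^k\|$, which we may assume positive, and $s=k_0$. The map $G$ has $P$-modulus $\mu$, as one sees by applying Definition 2 in a block, $I$ or $J$, where $\|p-p'\|$ is attained. Lemma 5 and the choice of $T$ give
$$\|e^T\|\le\frac R4+\Big(\frac{384\kappa^2\varepsilon_1}{\varepsilon_n}+14\Big)\varepsilon_1R\le\frac R4+\frac{800\kappa^2\omega_n}{\omega_1^2}R\le\frac R2 .$$
This is (8), and (9) completes the proof. ∎

Now let $\|\cdot\|_*$ be any vector norm, with its induced matrix norm, and define
$$L^*(A)=\min\{\|E\|_*:\ A+E\text{ is not a }P\text{-matrix}\}.$$
The $P$-matrices form an open set, so $L^*(A)>0$ exactly when $A$ is a $P$-matrix.

**Theorem 11** *Fix $A$, its two splittings and $L\ge0$. The following statements are equivalent.*

(i) *There is a positive diagonal $D$ along which Algorithm 6 converges uniformly for every $\Psi$ that is $L$-Lipschitz in $\|\cdot\|_*$.*

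(ii) *$M_1+N_2$ is a $P$-matrix and $L<L^*(A)$.*

*If* (ii) *holds, Theorem 10 applies with one $\Omega$ for all such $\Psi$. If $M_1+N_2$ has a negative principal minor, then for every $\Omega$ with $\min_i\omega_i$ sufficiently large there are a constant $\Psi$ and an $x^0$ for which $z^k$ does not converge.*

*Proof* Assume (ii). The function $\max_id_i((A+E)d)_i$ is continuous and positive on the compact set $\{\|E\|_*\le L,\ \|d\|=1\}$. Let $\mu_1>0$ be its minimum. For $z\ne z'$, the Hahn–Banach theorem gives a matrix $E$ of rank at most one with $\|E\|_*\le L$ and $\Psi(z)-\Psi(z')=E(z-z')$. Hence $F$ has $P$-modulus $\mu_1$. By the same compactness argument, $S$ has a positive $P$-modulus.

Thus $\mu$ and $\Lambda$ in Theorem 10 can be chosen independently of $\Psi$. If $d_{i+1}\ge36\kappa^3d_i$ for $i<n$, then Lemma 5 with $\eta=0$ shows that $\mathcal F_1$ and $\mathcal F_2$ are $D$-convergent. Theorem 9 gives (i).

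If $L\ge L^*(A)$, choose $E$ and $d\ne0$ such that $\|E\|_*\le L$ and $y=(A+E)d$ satisfies $d_iy_i\le0$ for all $i$. Following the standard argument [12], put
$$\Psi(z)=Ez+y_+-(A+E)d_+ .$$
Then $F(d_+)=y_+$ and $F(d_-)=y_-$. So $d_+$ and $d_-$ are distinct solutions of (1), and (i) fails.

If $S$ is not a $P$-matrix, choose $\zeta\ne0$ with $\zeta_i(S\zeta)_i\le0$ for all $i$. Both $0$ and $\zeta$ solve the member of $\mathcal F_2$ with $r=|\zeta|$. By Theorem 9, (i) fails.

Finally, a principal submatrix of $S$ with negative determinant has a negative eigenvalue. Extend a real eigenvector by zeros to obtain $\zeta\neq0$ with $\zeta_i(S\zeta)_i<0$ whenever $\zeta_i\ne0$. For large $\min_i\omega_i$, put $\xi=(\Omega+N_1-N_2)^{-1}S\zeta\ne0$. As $\min_i\omega_i\to\infty$,
$$\Omega\xi=\big(\mathrm{Id}+(N_1-N_2)\Omega^{-1}\big)^{-1}S\zeta\to S\zeta .$$
So eventually $\xi_i\zeta_i\le0$ for all $i$, and Lemma 8 applies. ∎

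The proof of [4, Theorem 6] uses $\||x|-|y|\|_*\le\|x-y\|_*$. We therefore compare with it for *monotone* norms, those for which $|x|\le|y|$ implies $\|x\|_*\le\|y\|_*$.

**Proposition 12** *If (2) holds for some $\Omega$ in a monotone norm, then condition* (ii) *of Theorem 11 holds.*

*Proof* Let $B=S$, or let $B=A+E$ with $\|E\|_*\le L$. For $d\in R^n$ put $v=d-\Omega^{-1}Bd$ and $v'=d+\Omega^{-1}Bd$. Then $(\Omega+B)v=(\Omega-B)v'$, that is,
$$Qv=(\Omega-M_1)v'-(B-M_1)(v+v').$$
If $\|v'\|_*\le\|v\|_*$, this gives $\|v\|_*\le\rho(\Omega)\|v\|_*$, and so $v=v'=d=0$. Hence
$$\|v'\|_*>\|v\|_*\quad\text{whenever }d\ne0.\tag{14}$$
If $d_i(Bd)_i\le0$ for all $i$, then $|v'|\le|v|$, and (14) forces $d=0$. Thus $B$ is a $P$-matrix. ∎

We turn to scalar parameters. For $0<\lambda_{\min}<\lambda_{\max}$, define
$$\ell(\tau)=\min_{\lambda_{\min}\le r\le\lambda_{\max}}\Big(\frac{r^2+\lambda_{\min}\lambda_{\max}}{\lambda_{\min}+\lambda_{\max}}-\tau r\Big),\qquad\tau^*=\frac{2\sqrt{\lambda_{\min}\lambda_{\max}}}{\lambda_{\min}+\lambda_{\max}} .$$
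Then $\ell(\tau)>0$ exactly when $\tau<\tau^*$. For $0\le\tau\le\tau^*$,
$$\ell(\tau)=\begin{cases}(1-\tau)\lambda_{\min},&\tau\le\dfrac{2\lambda_{\min}}{\lambda_{\min}+\lambda_{\max}},\\[8pt]\dfrac{\lambda_{\min}+\lambda_{\max}}4\big((\tau^*)^2-\tau^2\big),&\text{otherwise.}\end{cases}$$

**Theorem 13** *Fix $n\ge2$, $0<\lambda_{\min}<\lambda_{\max}$, $\tau_1,\tau_2\ge0$ and $L>0$. Consider all data such that $A$ is a $P$-matrix, $M_1$ is symmetric with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, $\|M_1^{-1}N_i\|_2\le\tau_i$ for $i=1,2$, and $\Psi$ is $L$-Lipschitz in $\|\cdot\|_2$. Call $\omega>0$ admissible if, for all these data, (1) has a unique solution and $z^k$ converges to it whenever (5) holds with $\Omega=\omega\,\mathrm{Id}$.*

*An admissible $\omega$ exists if and only if*
$$L<\ell(\tau_1)\qquad\text{and}\qquad\tau_2<\tau^*.\tag{15}$$
*In that case every sufficiently large $\omega$ is admissible.*

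*Proof* Let $\|y\|_2=1$ and $r=\|M_1y\|_2$. The matrix $(\lambda_{\max}\mathrm{Id}-M_1)(M_1-\lambda_{\min}\mathrm{Id})$ is positive semidefinite, and $y^TN_iy=(M_1y)^TM_1^{-1}N_iy$. Hence
$$y^TM_1y\ge\frac{r^2+\lambda_{\min}\lambda_{\max}}{\lambda_{\min}+\lambda_{\max}},\qquad|y^TN_iy|\le\tau_ir.\tag{16}$$

Under (15), both $F$ and $S$ are therefore strongly monotone with modulus $\nu=\min\{\ell(\tau_1)-L,\ \ell(\tau_2)\}>0$. They have Euclidean Lipschitz constant $B=\lambda_{\max}(1+\tau_1+\tau_2)+L$. An exact projection step of length $\varepsilon$ has Euclidean Lipschitz constant at most $(1-2\varepsilon\nu+\varepsilon^2B^2)^{1/2}$. So $\mathcal F_1$ and $\mathcal F_2$ are $\mathrm{Id}$-convergent, with constants depending only on the fixed numbers. The same is true of $\Lambda$. By Theorem 9, every large $\omega$ is admissible.

For necessity it suffices to take $n=2$. For larger $n$, append a block $\lambda_{\min}\mathrm{Id}$ to $M_1$ and zero blocks to $N_1$ and $N_2$. When $n=2$, the first inequality in (16) is an equality. By rotating $M_1$, we can give $r=\|M_1\mathbf e_1\|_2$ any value in $[\lambda_{\min},\lambda_{\max}]$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors.

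(a) Suppose that $L\ge\ell(\tau_1)$. Since $\ell$ is continuous and $\ell(0)>0$, there is $\tau\in[0,\tau_1]$ with $0<\ell(\tau)\le L$. Let $r$ attain $\ell(\tau)$, and put
$$N_1=\frac\tau rM_1^2\mathbf e_1\mathbf e_1^T,\qquad N_2=0.$$
Then $\|M_1^{-1}N_1\|_2=\tau$. By (16), $A=M_1-N_1$ is positive definite, and $a_{11}=\ell(\tau)$. Replacing $a_{11}$ by zero shows that $L^*(A)\le L$ in the spectral norm. As in Theorem 11, some $L$-Lipschitz $\Psi$ gives two solutions.

(b) Suppose that $\tau_2\ge\tau^*$. Take $r=\sqrt{\lambda_{\min}\lambda_{\max}}$. This is not an eigenvalue of $M_1$, so $m=(M_1)_{21}\ne0$. Put
$$A=M_1,\qquad N_1=0,\qquad N_2=-\frac2{\lambda_{\min}+\lambda_{\max}}M_1^2\mathbf e_1\mathbf e_1^T .$$
Then $\|M_1^{-1}N_2\|_2=\tau^*$ and $N_2\mathbf e_2=0$. The Cayley–Hamilton theorem gives $S\mathbf e_1=-m\mathbf e_2$. For every $\omega>0$, Lemma 8 applies with $\zeta=\mathbf e_1$ and $\xi=-(m/\omega)\mathbf e_2$. So no $\omega$ is admissible. ∎

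## 5 Results and discussion

**Standard splittings.** When $N_2=0$, we have $S=M_1$. The two $P$-matrix assumptions of [4, Theorem 6], together with $L<L^*(A)$, then suffice for convergence with a suitable $\Omega$. This includes van Bokhoven's method with a diagonal parameter, for which $M_1=A$.

For the accelerated AOR method, write $A=D_A-L_A-U_A$ with the usual diagonal and strictly triangular parts. Here $M_1=(D_A-\beta L_A)/\alpha$ and $N_2=L_A$. If $A$ is a $P$-matrix and $\alpha>0$, then $S$ is triangular with positive diagonal. So for every $\beta$ and every $L<L^*(A)$, this method converges with a suitable $\Omega$.

**A matrix outside the earlier criteria.** The matrix
$$A=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}$$
is a $P$-matrix, so Theorem 11 covers it for small $L$ and all the splittings just described. It has two eigenvalues with real part $-1/2$. Hence it is neither positive definite nor an $H_+$-matrix. By Lyapunov's theorem, $WA$ is not positive definite for any positive diagonal $W$.

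In the spectral norm, (14) with $B=A$ says that $\Omega^{-1}A$ is positive definite. So (2) fails in that norm for all splittings and all $\Omega$.

The criterion of [7, Theorem 4.1] also fails. For a splitting $A=M-N$, it requires $X+Y$ to have spectral radius below one, where
$$X=|(M+\Omega)^{-1}N|,\qquad Y=|(M+\Omega)^{-1}(\Omega-A)|.$$
The nonnegative matrix $Z=(\mathrm{Id}-X)^{-1}Y$ would then have spectral radius below one, so $\|WZW^{-1}\|_2<1$ for some positive diagonal $W$. The vectors in Proposition 12, with $B=A$, satisfy $|v|\le Z|v'|$. This would make $W^2\Omega^{-1}A$ positive definite.

**Scalar parameters.** When $\lambda_{\min}<\lambda_{\max}$, each case of [4, Theorem 7] requires
$$(\tau_1+\tau_2)\sqrt{\lambda_{\min}\lambda_{\max}}+L<\lambda_{\min}.$$
In (15), the restriction on $\tau_2$ is independent of $\tau_1$ and $L$, and $\tau_1+\tau_2$ may exceed one. For small $L$ and ill-conditioned $M_1$, the permitted sum is almost four times as large.

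**Limitations.** Our sufficient conditions concern large parameters. They do not identify the smallest convergent $\Omega$, and (2) remains useful as a test for a given moderate $\Omega$. The parameters in (13) and the resulting $T$ grow exponentially with $n$, so Theorem 10 is not a claim of efficiency.

## 6 Conclusions

For large parameters, the accelerated modulus-based algorithm separates into two projection iterations, and it converges uniformly exactly when both do. Some direction $D$ gives uniform convergence for all $L$-Lipschitz nonlinearities if and only if $M_1+N_2$ is a $P$-matrix and $L<L^*(A)$. For the class of data in Theorem 13, a convergent scalar parameter exists exactly under (15).
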